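\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\core}{\operatorname{core}}
\newcommand{\editdist}{\textup{edit-dist}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\cd}{\mathrel{{:}{-}}}

\title{A Short Proof of the Complexity Bounds\\ for Edit-Distance Query Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ten Cate, Kolaitis, and Lutz determined the complexity of repairing a
conjunctive query, with as few edits as possible, so that it fits given labeled
examples. Existence of a repair is coNExpTime-complete and verification is
$\Pi^p_2$-complete, and the same holds for generalizations and specializations.
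We give a simpler proof of their theorem, including its cases of restricted
inputs. As in their work, answer variables are pairwise distinct and the schema
is part of the input. The upper bounds for existence come from one direct
product, and all lower bounds come from one encoding of clauses as atoms. No
earlier result on the complexity of fitting is used. The encoding also shows
that existence of a specialization is DP-complete for inputs with at most $b$
examples, for every constant $b\geq 2$.
\end{abstract}

\section{Introduction}

A user who is unhappy with a query can often point to answers that it should, or
should not, have returned. A \emph{query repair} is a query that respects this
feedback and stays as close as possible to the original one. Asking for a
closest such query among those that contain the original, or among those
contained in it, leads to \emph{generalizations} and \emph{specializations}.
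These notions are due to ten Cate, Kolaitis, and Lutz~\cite{CKL25}. One of their
measures of closeness is \emph{edit distance}, which counts inserted and deleted
atoms after both queries have been minimized.

\begin{exa}
Let $I=\{\text{Student}(\text{ann}),\ \text{Student}(\text{bob}),\
\text{Takes}(\text{ann},\text{logic}),\ \text{Lab}(\text{optics})\}$, and
suppose that the query
\[q(x)\cd \text{Student}(x),\ \text{Takes}(x,y),\ \text{Lab}(y)\]
was meant to return ann but not bob. It returns neither. Deleting the last atom
corrects this with one edit, so the result is both a repair and a
generalization. There is no specialization, since every query contained in $q$
misses ann.
\end{exa}

The main complexity theorem for edit distance, Theorem~5.17 of~\cite{CKL25},
classifies the existence and verification problems for all three notions in the
case of conjunctive queries (CQs). We restate it as Theorem~\ref{thm:main} and
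give a simpler proof.

\paragraph{Overview of contributions}
The main simplification concerns the hardness of verification. The proof
in~\cite{CKL25} starts from the $\Sigma^p_2$-hardness of size-bounded
fitting~\cite{GLS99}, passes through a distance-bounded fitting problem, and
then adds paths to the examples in order to plant a query at a known distance.
Generalizations need a second round of reductions, which relies on a property of
the construction inside~\cite{GLS99}. We replace all of this by one direct
reduction. Each clause of a formula receives its own relation symbol, so that a
smallest fitting CQ amounts to a smallest unsatisfiable set of clauses that
meets certain blocks. The query to be verified needs no gadget: it is a set that
contains both $x_1$ and $\neg x_1$.

The same encoding gives the lower bounds for existence, which~\cite{CKL25}
imports from~\cite{CD15}. For coNExpTime-hardness, we observe that the expansion
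of a dependency quantified Boolean formula is a direct product. We also obtain a
matching lower bound in the one case where~\cite{CKL25} gives only membership
in~DP. Finally, a single criterion gives all upper bounds for existence. Besides
textbook facts on homomorphisms and cores, we use only the completeness of four
standard propositional problems (Fact~\ref{fact:prop}).

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:repairs} states the
theorem. The upper bounds are proved in Section~\ref{sec:upper} and the lower
bounds in Section~\ref{sec:lower}. Section~\ref{sec:discussion} comments on the
scope of the reductions.

\paragraph{Related work}
We keep several ideas of~\cite{CKL25}, and include their proofs: the passage
from repairs to fitting (Lemma~\ref{lem:exist}), the size bound in
Proposition~\ref{prop:ver-upper}, and the two input queries of
Lemma~\ref{lem:input}. The example $T$ in Section~\ref{sec:upper} is a variant
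of a query used there for inputs without positive examples.

Deciding fitting by means of the product of the positive examples is standard;
see~\cite{CDFL23}. Willard~\cite{Wil10} and ten Cate and Dalmau~\cite{CD15}
proved the associated homomorphism problem NExpTime-hard by encoding exponential
tilings. We borrow the idea of spending one factor on each bit of an address,
but need no grid and no binary counter. Formula expansion is a standard tool for
dependency quantified formulas~\cite{BCJ14}.

Viewing satisfiability as a homomorphism problem is classical~\cite{FV98}, and
so is the link between negative examples and covering problems~\cite{Hau88}. Our
reduction for verification combines the two. In passing it reproves the hardness
of size-bounded fitting, which is due to Gottlob, Leone, and
Scarcello~\cite{GLS99}, whose reduction also has a single positive example.
Senellart and Gnatenko~\cite[Appendix~G.1]{SG26} observed that existence of a
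specialization is NP-hard with one positive example. Our DP lower bound combines
their observation with the coNP lower bound.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Examples, Homomorphisms, and Products}
A $k$-ary \emph{example} $e=(I,\mathbf a)$ consists of a finite set $I$ of facts
and a $k$-tuple $\mathbf a$ of \emph{distinguished} values. Its \emph{elements}
are the values in $I$ or $\mathbf a$, and $|e|$ is its number of facts. It is
\emph{safe} if every distinguished element occurs in a fact. When $k=0$, we call
$e$ \emph{Boolean} and identify it with $I$. A \emph{homomorphism} between
examples is a map on elements that preserves the facts and the distinguished
tuple. If there is one from $e$ to $e'$, we write $e\to e'$ and say that $e$
\emph{maps to} $e'$.

The \emph{direct product} $e_1\times\dots\times e_s$ has one $R$-fact for every
choice of an $R$-fact in each factor, formed by combining the chosen facts
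position by position. Its distinguished tuple is formed in the same way. An
example maps to the product if and only if it maps to every factor. In
particular, the product maps to every factor.

\paragraph{Conjunctive Queries}
We identify a CQ with its canonical example, whose facts are the atoms and whose
distinguished elements are the answer variables. As
in~\cite[Section~5.1]{CKL25}, CQs have no constants, are safe, and have pairwise
distinct answer variables. A \emph{CQ} is thus a safe example whose
distinguished tuple has no repetitions. The empty Boolean CQ is allowed. We have
$\mathbf a\in q(I)$ if and only if $q\to(I,\mathbf a)$, and the query
containment $q\subseteq p$ holds if and only if $p\to q$~\cite{CM77}. Given a
pair $E=(E^+,E^-)$ of finite sets of \emph{positive} and \emph{negative}
examples, a CQ \emph{fits} $E$ if it maps to every member of $E^+$ and to no
member of $E^-$.

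A CQ is a \emph{core} if it does not map to any example obtained from it by
deleting an atom. For instance, a CQ in which no relation symbol occurs twice is
a core. Every CQ $q$ can be turned into an equivalent core by deleting atoms.
The result, $\core(q)$, depends up to isomorphism only on the equivalence class
of $q$~\cite{CM77}.

\paragraph{Propositional Formulas}
A \emph{formula} is a finite set $\varphi$ of non-empty clauses, each with at
most three literals, over a finite set $V$ of variables. Among these,
$x_1,\dots,x_n$ are designated as \emph{universal}, where $n\geq 1$. For
$\alpha\in\{0,1\}^n$, let
\[\varphi_\alpha=\varphi\cup\{x_i\mid\alpha_i=1\}\cup\{\neg x_i\mid\alpha_i=0\}.\]
The added unit clauses always count as distinct from the clauses of $\varphi$.

A \emph{dependency quantified Boolean formula} (DQBF) is a formula together with
a set $D_v\subseteq\{1,\dots,n\}$ for each $v\in V$, where $D_{x_i}=\{i\}$. A
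family of assignments $g_\alpha\colon V\to\{0,1\}$, indexed by
$\alpha\in\{0,1\}^n$, \emph{respects the dependencies} if
$g_\alpha(v)=g_\beta(v)$ whenever $\alpha$ and $\beta$ agree on $D_v$. The DQBF
is \emph{true} if there is such a family in which every $g_\alpha$ satisfies
$\varphi_\alpha$. This is the usual semantics, with $\alpha\mapsto g_\alpha(v)$
as the Skolem function for $v$.

\begin{fact}
\label{fact:prop}
The following hold under polynomial-time many-one reductions.
\begin{enumerate}
\item Deciding whether $\varphi$ is unsatisfiable is
      coNP-complete~\cite{Coo71}.
\item Deciding, for two formulas, whether $\psi$ is satisfiable and $\varphi$ is
      not is DP-complete~\cite{PY84}.
\item Deciding whether every $\varphi_\alpha$ is satisfiable is
      $\Pi^p_2$-complete~\cite{Sto76,Wra76}.
\item Deciding whether a DQBF is true is
      NExpTime-complete~\cite[Theorem~5.2.1]{PRA01}.
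\end{enumerate}
\end{fact}

Here, DP consists of the intersections of a language in NP with a language in
coNP. In~(4), an arbitrary matrix is brought into our clause form in the usual
way, by naming each subformula with a new variable $v$ that has
$D_v=\{1,\dots,n\}$.

\section{Edit-Distance Query Repairs}
\label{sec:repairs}

The definitions in this section are those of~\cite{CKL25}. For CQs $q$ and $p$
of the same arity,
\[\editdist(q,p)=\min_\rho\,|\core(q)\oplus\rho(\core(p))|,\]
where $\oplus$ is the symmetric difference of the sets of atoms, and $\rho$
ranges over the bijective variable renamings that send the answer tuple of $p$
to that of $q$. This value is invariant under equivalence, and clearly
\begin{equation}
\label{eq:size}
|\core(p)|-|q|\ \leq\ \editdist(q,p)\ \leq\ |p|+|q|.
\end{equation}

An \emph{annotated CQ} is a pair $(q,E)$ in which the query and the examples
have a common arity~$k$. Let $\calS$ be the set of relation symbols occurring in
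$(q,E)$. In the context of $(q,E)$, all CQs are understood to be $k$-ary and
over $\calS$. A \emph{repair candidate} is a CQ $p$ that fits $E$. It is a
\emph{generalization candidate} if, in addition, $q\subseteq p$, and a
\emph{specialization candidate} if $p\subseteq q$. A \emph{repair},
\emph{generalization}, or \emph{specialization} for $(q,E)$ is a candidate $p$
that minimizes $\editdist(q,p)$ among the candidates of the respective kind. We
speak of a \emph{solution} when an argument applies to each of the three kinds.
Each kind has two decision problems.

\medskip
\noindent\fbox{\parbox{.97\linewidth}{
\textsc{Existence}

\textbf{Input}: an annotated CQ $(q,E)$

\textbf{Question}: does $(q,E)$ have a solution?}}

\medskip
\noindent\fbox{\parbox{.97\linewidth}{
\textsc{Verification}

\textbf{Input}: an annotated CQ $(q,E)$ and a CQ $p$

\textbf{Question}: is $p$ a solution for $(q,E)$?}}

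\begin{thm}
\label{thm:main}
For CQs with pairwise distinct answer variables, and with the schema part of the
input, the following hold.
\begin{enumerate}
\item Existence is coNExpTime-complete for repairs, generalizations, and
      specializations.
\item On inputs with at most $b$ examples, for any constant $b\geq2$, existence
      is coNP-complete for repairs and generalizations, and DP-complete for
      specializations.
\item Existence is in PTime for repairs and generalizations if $E^-=\emptyset$,
      and for repairs and specializations if $E^+=\emptyset$.
\item Verification is $\Pi^p_2$-complete for repairs, generalizations, and
      specializations.
\end{enumerate}
The upper bounds need no bound on $k$ or on the arity of relations. The lower
bounds hold for every fixed $k\geq0$, with relations of arity at most four.
\end{thm}

Apart from the DP lower bound, Items~1--4 are \cite[Theorem~5.17]{CKL25}.

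\section{Upper Bounds}
\label{sec:upper}

\subsection{Existence}

\begin{lem}
\label{lem:exist}
An annotated CQ $(q,E)$ has
\begin{enumerate}
\item a repair iff some CQ fits $E$;
\item a generalization iff some CQ fits $(E^+\cup\{q\},E^-)$;
\item a specialization iff some CQ fits $E$ and $q$ maps to every positive
      example.
\end{enumerate}
\end{lem}

\begin{proof}
Distances are natural numbers, so a solution exists as soon as a candidate does.
This gives (1) and (2). For (3), if $p$ is a candidate, then $p$ fits $E$ and
$q\to p\to e$ for all $e\in E^+$. Conversely, let $p$ fit $E$ and let $q$ map to
every positive example. Rename variables so that $p$ and $q$ have the same
answer tuple and share no other variable. The union of their bodies is then a
candidate.
\end{proof}

It remains to decide fitting. Let $T$ be the example that consists of all
$\calS$-facts over $\{1,\dots,\max(k,1)\}$, with distinguished tuple
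$(1,\dots,k)$. For $E^+=\{e_1,\dots,e_s\}$, where $s\geq0$, put
\[M=T\times e_1\times\dots\times e_s.\]
For Boolean examples with $s\geq1$, this is just the product of the positive
examples, up to isomorphism.

\begin{lem}
\label{lem:fit}
Some CQ fits $E$ if and only if $M$ is safe and maps to no negative example.
\end{lem}

\begin{proof}
Every CQ maps to $T$, because its answer variables are distinct. Hence a fitting
CQ maps to $M$, which forces $M$ to be safe and to map to no negative example.
Conversely, the factor $T$ makes the distinguished elements of $M$ distinct. So
if $M$ is safe, it is a CQ that maps to every positive example. If it maps to no
negative example, it fits $E$.
\end{proof}

\begin{prop}
\label{prop:fit-upper}
Given $(q,E)$, deciding whether some CQ fits $E$ is in coNExpTime. It is in coNP
if $|E^+|$ is bounded, and in PTime if $E^+$ or $E^-$ is empty.
\end{prop}

\begin{proof}
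We test the condition of Lemma~\ref{lem:fit}. Safety of $M$ means that for each
$i\leq k$ there are $R\in\calS$ and a position $j$ of $R$ such that every
positive example has an $R$-fact with its $i$-th distinguished element in
position $j$. This is decidable in polynomial time, which settles the case
$E^-=\emptyset$. Now let $e\in E^-$. As $M$ has at most exponential size,
testing $M\to e$ is in NExpTime.

If $s$ is bounded, then $M$ has polynomially many elements. Although $T$ may
have exponentially many facts, we can check in polynomial time whether a given
map $h$ is a homomorphism from $M$ to $e$. Indeed, there are polynomially many
ways to choose $R\in\calS$ and an $R$-fact from each positive example. The
$R$-tuples of $M$ arising from one choice form a Cartesian product
$U_1\times\dots\times U_r$ of sets of size $\max(k,1)$. List their images
$h(U_1)\times\dots\times h(U_r)$ without repetition, and reject at the first one
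that is not an $R$-tuple of $e$. At most $|e|+1$ tuples are listed. So testing
$M\to e$ is in NP. If $s=0$, then $M=T$ has at most one element that is not
distinguished, and we can try all possible $h$ in polynomial time.
\end{proof}

By Lemma~\ref{lem:exist}, this proves all upper bounds in Items~1--3.
Generalizations only add one positive example. Specializations only add an NP
test, which is vacuous when $E^+=\emptyset$.

\subsection{Verification}

\begin{prop}
\label{prop:ver-upper}
Verification is in $\Pi^p_2$ for all three kinds of solutions.
\end{prop}

\begin{proof}
In polynomial time with an NP oracle, we can test for homomorphisms, and hence
recognize candidates and compute cores by deleting atoms one at a time. We can
then also compute edit distances, by asking for $t=0,1,\dots$ whether some
renaming makes the two cores differ in at most $t$ atoms.

Now $p$ fails to be a solution if and only if it is not a candidate, or some
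candidate $r$ is strictly closer to $q$. We may take $r$ to be a core, and then
$|r|\leq 2|q|+|p|$ by~\eqref{eq:size}. Guessing $r$ puts the complement of
verification in $\text{NP}^{\text{NP}}=\Sigma^p_2$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Queries and examples are Boolean until Section~\ref{sec:arity}. Given $E$, we
define the \emph{neutral input query} $q$ as follows. For repairs and
specializations, it is the empty CQ. For generalizations, it has one variable
$z$ and an atom $R(z,\dots,z)$ for each symbol $R$ in $E$. This choice lets us
treat the three kinds together.

\begin{lem}
\label{lem:input}
For the neutral input query, the candidates are exactly the CQs that fit $E$.
If, moreover, there is a positive example in which every fact contains two
distinct values, then the solutions are exactly the fitting CQs whose core has
minimum size.
\end{lem}

\begin{proof}
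The empty CQ maps to every CQ, and every CQ maps to the one-variable query.
Hence the containment requirements hold automatically. Under the additional
assumption, every atom of a fitting CQ $p$ contains two distinct variables, so
no renaming turns it into an atom of $q$. As $q$ is a core,
$\editdist(q,p)=|q|+|\core(p)|$.
\end{proof}

\subsection{Clauses as Atoms}

Let $\varphi$ be a formula. By adding a dummy variable, we may assume that some
non-universal $w\in V$ occurs in no clause. Let
\[C=\varphi\cup\{x_1,\neg x_1,\dots,x_n,\neg x_n\}.\]
For each clause $c\in C$, take a new relation symbol $R_c$, and let
$\mathbf v_c$ list $w$ and the variables of $c$, each once. Thus $\mathbf v_c$
consists of two to four distinct variables; this is the only purpose of $w$. For
$S\subseteq C$, define
\[
P_S=\{R_c(\mathbf v_c)\mid c\in S\},
\qquad
B=\{R_c(g(\mathbf v_c))\mid c\in C,\ g\colon V\to\{0,1\}\text{ satisfies }c\}.
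\]
Both are computable in polynomial time. By construction, for $S,S'\subseteq C$
and $g\colon V\to\{0,1\}$,
\begin{align}
g\text{ sends every fact of }P_S\text{ into }B
   &\iff g\text{ satisfies }S, \label{eq:sat}\\
P_S\to P_{S'} &\iff S\subseteq S'. \label{eq:sub}
\end{align}
In particular, $P_S\to B$ if and only if $S$ is satisfiable.

\subsection{Verification}

\begin{prop}
\label{prop:ver-lower}
Verification is $\Pi^p_2$-hard for all three kinds of solutions.
\end{prop}

\begin{proof}
We reduce from Fact~\ref{fact:prop}(3). Let $\varphi$ have $m$ clauses.
Partition $C$ into $m+n$ \emph{blocks}: the singletons $\{c\}$ with
$c\in\varphi$, and the pairs $\{x_i,\neg x_i\}$. Take the neutral input query
and
\[E^+=\{P_C\},\qquad E^-=\{B\}\cup\{P_{C\setminus K}\mid K\text{ a block}\}.\]
By \eqref{eq:sat} and \eqref{eq:sub}, the CQ $P_S$ fits $E$ if and only if $S$
is unsatisfiable and meets every block. The query to be verified is
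\[p=P_{\varphi\cup\{x_1,\dots,x_n,\neg x_1\}}.\]
It fits $E$, and it is a core with $m+n+1$ atoms. By Lemma~\ref{lem:input}, it
fails to be a solution if and only if some fitting CQ $r$ has at most $m+n$
atoms.

We may assume that $r$ has the form $P_S$. Indeed, the image of $r$ under a
homomorphism to $P_C$ is some $P_S$ with $|S|\leq|r|$, and $P_S$ fits $E$
because $r\to P_S\to P_C$. But the sets of at most $m+n$ clauses that meet all
$m+n$ blocks are precisely the sets $\varphi_\alpha$. Hence $p$ is a solution if
and only if every $\varphi_\alpha$ is satisfiable.
\end{proof}

\subsection{Existence}

\begin{prop}
With one positive and one negative example, existence is coNP-hard for all three
kinds of solutions, and DP-hard for specializations.
\end{prop}

\begin{proof}
Take $E^+=\{P_\varphi\}$, $E^-=\{B\}$, and the neutral input query. By
Lemmas~\ref{lem:input} and~\ref{lem:fit}, a solution exists if and only if
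$P_\varphi\not\to B$, that is, if and only if $\varphi$ is unsatisfiable.

For DP-hardness, encode a second formula $\psi$ as $P'_\psi$ and $B'$, using
fresh symbols and fresh values. Take $q=P'_\psi$, $E^+=\{P_\varphi\cup B'\}$,
and $E^-=\{B\cup B'\}$. Then $q$ maps to the positive example if and only if
$\psi$ is satisfiable, and the positive example maps to the negative one if and
only if $\varphi$ is satisfiable. By Lemmas~\ref{lem:exist} and~\ref{lem:fit}, a
specialization exists if and only if $\psi$ is satisfiable and $\varphi$ is not.
\end{proof}

With $n$ positive examples, the product can contain a copy of every
$P_{\varphi_\alpha}$, with variables identified exactly as the dependencies of a
DQBF prescribe.

\begin{prop}
Existence is coNExpTime-hard for all three kinds of solutions.
\end{prop}

\begin{proof}
Let a DQBF be given. For $1\leq i\leq n$ and $a\in\{0,1\}$, let $C_{i,a}$ be $C$
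without the added unit clause that contradicts $x_i=a$. For $v\in V$, let
$\pi_{i,a}(v)$ be $(v,a)$ if $i\in D_v$, and $(v,0)$ otherwise. Take
$E^+=\{A_1,\dots,A_n\}$, $E^-=\{B\}$, and the neutral input query, where
\[A_i=\{R_c(\pi_{i,a}(\mathbf v_c))\mid a\in\{0,1\},\ c\in C_{i,a}\}.\]
An $R_c$-fact of $A=A_1\times\dots\times A_n$ arises by choosing, for each $i$,
a bit $\alpha_i$ with $c\in C_{i,\alpha_i}$. Since
$\bigcap_i C_{i,\alpha_i}=\varphi_\alpha$, we obtain
\[
A=\bigcup_{\alpha\in\{0,1\}^n}\pi_\alpha(P_{\varphi_\alpha}),
\qquad\text{where }
\pi_\alpha(v)=(\pi_{1,\alpha_1}(v),\dots,\pi_{n,\alpha_n}(v)).
\]
Moreover, $\pi_\alpha(v)=\pi_\beta(u)$ if and only if $u=v$ and $\alpha,\beta$
agree on $D_v$. Therefore, the families that respect the dependencies are
exactly those of the form $g_\alpha=h\circ\pi_\alpha$, for a single map $h$ from
the values $\pi_\alpha(v)$ to $\{0,1\}$. By~\eqref{eq:sat}, $h$ sends every fact
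of $A$ into $B$ if and only if every $g_\alpha$ satisfies $\varphi_\alpha$. Thus
$A\to B$ if and only if the DQBF is true. By Lemmas~\ref{lem:input}
and~\ref{lem:fit}, a solution exists if and only if it is false.
\end{proof}

\subsection{Queries of Positive Arity}
\label{sec:arity}

To transfer the lower bounds to a fixed arity $k\geq1$, take fresh unary symbols
$G_1,\dots,G_k$ and fresh values $z_1,\dots,z_k$. \emph{Pad} every query and
example of the input by adding the facts $G_1(z_1),\dots,G_k(z_k)$ and the
distinguished tuple $(z_1,\dots,z_k)$. Padding does not affect the existence of
homomorphisms and commutes with taking cores. It also preserves edit distance,
as the new atoms cancel in the symmetric difference.

Each of our reductions produces a positive example, so every candidate $r$ for
the padded input has a homomorphism $h$ to a padded example. All variables of
$G_i$-atoms of $r$ lie in $h^{-1}(z_i)$, and the variables in this set occur in
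no other atoms. The $i$-th answer variable belongs to this set and, by safety,
occurs in a $G_i$-atom. All other $G_i$-atoms are therefore redundant, and $r$
is equivalent to a padded Boolean CQ. Hence the candidates for the padded input
are, up to equivalence, the padded candidates for the original input, at the
same distances. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion}
\label{sec:discussion}

The reductions are short because each clause has its own relation symbol, which
turns homomorphisms between the queries $P_S$ into inclusions between sets of
clauses. A by-product is that verification remains $\Pi^p_2$-hard when both the
input query and the query to be verified are self-join-free (with competing
candidates ranging over all CQs).

The price is a schema that grows with the input. The theorem of~\cite{CKL25}
allows this, but we do not reprove the finer result of~\cite{CD15} that the
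product homomorphism problem is hard already for one binary relation. Likewise,
Proposition~\ref{prop:ver-lower} uses an unbounded number of negative examples.
It would be interesting to have an equally short reduction, for all three kinds
of solutions, with a fixed schema and a bounded number of examples.

\begin{thebibliography}{CDFL23}

\bibitem[BCJ14]{BCJ14}
V.~Balabanov, H.-J.~K. Chiang, and J.-H.~R. Jiang.
Henkin quantifiers and Boolean formulae: A certification perspective of DQBF.
\emph{Theoretical Computer Science}, 523:86--100, 2014.

\bibitem[CD15]{CD15}
B.~ten Cate and V.~Dalmau.
The product homomorphism problem and applications.
In \emph{Proc.\ ICDT}, LIPIcs 31, pages 161--176, 2015.

\bibitem[CDFL23]{CDFL23}
B.~ten Cate, V.~Dalmau, M.~Funk, and C.~Lutz.
Extremal fitting problems for conjunctive queries.
In \emph{Proc.\ PODS}, 2023.

\bibitem[CKL25]{CKL25}
B.~ten Cate, Ph.~Kolaitis, and C.~Lutz.
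Query repairs. arXiv:2501.11162. Extended abstract in \emph{Proc.\ ICDT}, 2025.
Our numbering refers to the revised full version.

\bibitem[CM77]{CM77}
A.~K. Chandra and P.~M. Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{Proc.\ STOC}, pages 77--90, 1977.

\bibitem[Coo71]{Coo71}
S.~A. Cook.
The complexity of theorem-proving procedures.
In \emph{Proc.\ STOC}, pages 151--158, 1971.

\bibitem[FV98]{FV98}
T.~Feder and M.~Y. Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction:
A study through Datalog and group theory.
\emph{SIAM Journal on Computing}, 28(1):57--104, 1998.

\bibitem[GLS99]{GLS99}
G.~Gottlob, N.~Leone, and F.~Scarcello.
On the complexity of some inductive logic programming problems.
\emph{New Generation Computing}, 17(1):53--75, 1999.

\bibitem[Hau88]{Hau88}
D.~Haussler.
Quantifying inductive bias: AI learning algorithms and Valiant's learning
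framework.
\emph{Artificial Intelligence}, 36(2):177--221, 1988.

\bibitem[PRA01]{PRA01}
G.~Peterson, J.~Reif, and S.~Azhar.
Lower bounds for multiplayer noncooperative games of incomplete information.
\emph{Computers \& Mathematics with Applications}, 41(7--8):957--992, 2001.

\bibitem[PY84]{PY84}
C.~H. Papadimitriou and M.~Yannakakis.
The complexity of facets (and some facets of complexity).
\emph{Journal of Computer and System Sciences}, 28(2):244--259, 1984.

\bibitem[SG26]{SG26}
P.~Senellart and A.~Gnatenko.
Machine-checking two years of database theory complexity results, with logic and
with machines. arXiv:2612.18682, 2026.

\bibitem[Sto76]{Sto76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem[Wil10]{Wil10}
R.~Willard.
Testing expressibility is hard.
In \emph{Proc.\ CP}, LNCS 6308, pages 9--23, 2010.

\bibitem[Wra76]{Wra76}
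C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):23--33, 1976.

\end{thebibliography}

\end{document}
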